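# Coverage One Half Without a Model: Distribution-Free Limits at the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum-norm interpolating quantile fit ignores its nominal level, and under Gaussian features with symmetric noise its coverage is known to approach one half. We prove that near the interpolation threshold this conclusion needs no model. Take $n$ independent observations from any distribution and any $p$ fixed features. With high probability, every fit through $\min(n,p)$ observations with linearly independent features leaves at most half of the population strictly on either side, up to an error that vanishes as $n\to\infty$ and $p/n\to1$. The rate is optimal up to a logarithm. In the absence of ties, the law holds within every fixed event. Conditional coverage is therefore close to zero or one at most covariate values, and interpolating classifiers with noisy labels fall to chance accuracy. For distributions in general position, the law also holds for every unpenalized convex residual loss.

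Away from the threshold, coverage of these exact fits stays bounded away from zero and one whenever $p/n$ stays bounded away from zero and two, and the constant two is sharp. Linear quantile regression misses with probability at least of order $p/\{n\log(en/p)\}$, at every nominal level and under every distribution in general position. Finally, we determine the order of the smallest truncated squared error that interpolation of noisy responses permits, for every $p\ge n$. The coverage bounds come from counting faces of convex polytopes.

## 1 Introduction

A fitted conditional quantile at level $\tau$ should lie above a new response with probability $\tau$ (Koenker & Bassett, 1978). This holds approximately when the number $p$ of features is small relative to the sample size $n$ (Duchi, 2025), and it deteriorates as $p$ grows. In a Gaussian linear model with small $p/n$, Bai et al. (2021) obtain coverage close to $\tau-(\tau-1/2)p/n$. Gibbs et al. (2025) observe in Gaussian simulations that, once $p/n$ exceeds about $0.1$, no nominal level restores 90% coverage.

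The extreme case is interpolation. Anonymous (2026) shows that, for a feature matrix of full row rank, ridge-penalized quantile regression equals the minimum-norm interpolant over an explicit range of positive penalties. That paper calls such a fit loss-blind. It proves that the coverage tends to one half when features and noise are Gaussian and $n/p\to0$, and Bai et al. (2021) prove a related statement for symmetric noise. In these results the value one half reflects a symmetry of the model. They leave open whether the failure belongs to exact fitting itself, or whether skewed noise, better features, or a better choice of interpolant could avoid it.

We answer this question for arbitrary distributions and fixed features. The idea is geometric. Suppose that a fit passes through $m$ observations and has most of the population on one side. Then several new observations are likely to fall on that side together, and the $m$ fitted observations span a face of the cone generated by all the points. A cone cannot have many faces, and by exchangeability the fitted observations are no more likely to form one than any other $m$ points.

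Our first contribution is a distribution-free one-half law. When $p/n\to1$, all fits through nearly $n$ observations with linearly independent features have coverage near one half, apart from ties. The statement holds simultaneously over these fits and conditionally on the training sample. Changing the signs of observations preserves exact fits, so the law also holds within any fixed event. This turns a statement about coverage into one about accuracy: at the threshold, the sign of the test residual is asymptotically uncorrelated with any fixed bounded function of the test observation. A separate argument extends the law to every convex residual loss.

The second contribution is a ceiling on coverage away from the threshold. Every fit through $\min(n,p)$ observations with linearly independent features leaves mass at least of order $(1-|1-p/n|)^2$ on each side when $p<2n$. The order is attained, and the restriction disappears at $p=2n$. For quantile regression we improve the bound to $p/n$ up to a logarithm. A barrier of the kind observed by Gibbs et al. (2025) thus exists under every distribution in general position.

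The third contribution concerns larger $p$. If the response has a bounded conditional density, every interpolant has truncated squared error at least of order $n/(p-n+1)$. Gaussian features attain this order.

Two lines of earlier work are closest. Double descent (Belkin et al., 2019; Hastie et al., 2022) has general lower bounds for squared error, due to Muthukumar et al. (2020), Holzmüller (2021), Mourtada (2022), and Ghosh & Belkin (2023). A large mean squared error can come from a rare set of covariates, so these bounds do not determine coverage or classification error.

In geometry, we use the upper bound theorem of McMullen (1970) and the sampling method of Clarkson & Shor (1989). Wagner & Welzl (2001) prove a continuous upper bound theorem, which contains in geometric form the near-bisection property of a single random hyperplane. That property is the special case $p=n$ of our marginal statement. Leroux (2023) deduces from their work that random polytopes with few vertices are highly neighborly, which is close to one step in our proof of Theorem 3. Lemma 1 adapts the counting argument of scenario optimization (Calafiore & Campi, 2005; Campi & Garatti, 2008) to the dual signs studied by Gibbs et al. (2025).

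Section 2 states the one-half law, Section 3 the coverage ceilings, and Section 4 the accuracy bound. Section 5 describes what remains open. All proofs are in Appendix A.

## 2 The one-half law: exact fits, events, and losses

Let $(Z_i,Y_i)_{i\le n}$ be independent copies of a pair $(Z,Y)$ with real $Y$. Let $\psi$ be a feature map into $\mathbb R^p$, fixed before sampling, and put $X=\psi(Z)$. An intercept counts as one feature. We write $\mathbb P_*$ and $\mathbb E_*$ for probability and expectation over a new pair, given the training sample. For $\beta\in\mathbb R^p$, define

$$
r_\beta=Y-X^\top\beta,\qquad C(\beta)=\mathbb P_*(r_\beta\le0),\qquad T(\beta)=\max\{\mathbb P_*(r_\beta>0),\ \mathbb P_*(r_\beta<0)\}.
$$

Thus $C(\beta)$ is the coverage. We call $\beta$ *tie-free* if $\mathbb P_*(r_\beta=0)=0$, and in that case $|C(\beta)-1/2|=T(\beta)-1/2$. The distribution is in *general position* if $(X,Y)$ gives probability zero to each hyperplane through the origin of $\mathbb R^{p+1}$. We assume this only where stated. Spaces are standard Borel, and probability measures are completed.

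For $1\le m\le\min(n,p)$, let $\mathcal I_m$ be the set of all $\beta$ with zero residual at $m$ training observations whose feature vectors are linearly independent. Put

$$
T_m=\sup_{\beta\in\mathcal I_m}T(\beta),\qquad \sup\emptyset=0.
$$

If the feature matrix has rank $n$, then $\mathcal I_n$ contains all interpolants, including the loss-blind fits of Anonymous (2026). If it has rank $p$, then $\mathcal I_p$ contains a quantile regression solution at every level (Koenker & Bassett, 1978). We call such a solution *basic*.

The square case illustrates the mechanism. Let $p=n$, assume general position, and add two test points. The $n+2$ vectors $(X_i,Y_i)$ satisfy one linear relation, with no zero coefficient. The fit through $n$ of them leaves the other two on the same side exactly when their coefficients have opposite signs. At most $(n+2)^2/4$ pairs have this property. By exchangeability, the coverage $C$ of the interpolant satisfies

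$$
\mathbb E\{C^2+(1-C)^2\}\le\frac{n+2}{2(n+1)},\qquad\text{that is,}\qquad \mathbb E\Big(C-\frac12\Big)^2\le\frac1{4(n+1)}.
$$

For the general case, arrange $m$ training marks and $j$ test marks in a row, uniformly at random. There are $j-1$ intervals between consecutive test marks. Let $\pi(m,p,j)$ be the probability that at most $p-m$ of these intervals contain an odd number of training marks.

**Theorem 1.** *For every distribution of $(Z,Y)$, every feature map, and every $j\ge1$,*

$$
\mathbb E\,T_m^{\,j}\le\binom nm\pi(m,p,j).
$$

The right side depends only on four integers. Moderate values of $j$ give the following concentration bound. Put $d=(n-m)+(p-m)$, and interpret $d\log(2en/d)$ as zero when $d=0$.

**Theorem 2.** *Let $d\le n$ and $\delta\in(0,1)$. For every distribution and every feature map, with probability at least $1-\delta$,*

$$
T_m\le\frac12+\Delta,\qquad \Delta=\left[\frac6{5m}\Big\{d\log\frac{2en}d+\log\frac4\delta\Big\}\right]^{1/2}.
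$$

For $m=\min(n,p)$ we have $d=|p-n|$, so $\Delta\to0$ when $n\to\infty$ and $p/n\to1$. No moment, symmetry, or noise condition is involved. Because the bound is a supremum, it permits any data-dependent choice of level or penalty. It even permits an interpolant chosen with knowledge of the population. An open prediction interval with an endpoint in $\mathcal I_m$ has coverage at most $1/2+\Delta$.

Coverage one half might suggest that the fit estimates a median. The next result shows that it does not.

**Corollary 1.** *Under the conditions of Theorem 2, fix a measurable function $h(z,y)\in[-1,1]$. With probability at least $1-\delta$, every tie-free $\beta\in\mathcal I_m$ satisfies*

$$
\big|\mathbb E_*\{h(Z,Y)\operatorname{sign}r_\beta\}\big|\le2\Delta. \tag{1}
$$

*Each of the following statements therefore holds for all such $\beta$ with probability at least $1-2\delta$.*

*(i) For a fixed event $A$ determined by $(Z,Y)$, with $\mathbb P(A)>0$,*

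$$
\big|\mathbb P_*(Y\le X^\top\beta\mid A)-\tfrac12\big|\le\Delta/\mathbb P(A).
$$

*(ii) If $Y$ given $Z$ has no atoms, the conditional coverage $U=\mathbb P_*(Y\le X^\top\beta\mid Z)$ satisfies*

$$
\mathbb E_*\min(U,1-U)\le\Delta.
$$

*(iii) If $Y\in\{-1,1\}$ and each label has conditional probability at least $\nu>0$, the classifier $\operatorname{sign}(X^\top\beta)$, with either label assigned at zero, has error within $\Delta/\nu$ of $1/2$.*

By parts (i) and (ii), the prediction lies above nearly all of the conditional distribution for about half of the covariates, and below nearly all of it for the rest. By part (iii), any fixed rate of label noise makes the double descent peak reach chance error, whatever the features and however small the Bayes error.

For $p<n$, least squares and other smooth losses generally fit no observation exactly. They nevertheless obey the same law.

**Theorem 3.** *Assume general position and $d=n-p\ge1$. Let $\ell:\mathbb R\to\mathbb R$ be convex with unique minimizer zero, and let $\widehat\beta$ be a measurable minimizer of $\sum_i\ell(Y_i-X_i^\top\beta)$. For each fixed $h(z,y)\in[-1,1]$, with probability at least $1-\delta$,*

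$$
\big|\mathbb E_*\{h(Z,Y)\operatorname{sign}r_{\widehat\beta}\}\big|\le A_0\left[\frac{d\log(en/d)+\log(1/\delta)}n\right]^{1/2},
$$

*where $A_0$ is an absolute constant.*

The three conclusions of Corollary 1 follow with $2\Delta$ replaced by this bound. Quantile, expectile, Huber, and least-squares regression thus have the same limiting coverage as $p/n$ increases to one.

## 3 The coverage ceiling away from the threshold

Large values of $j$ in Theorem 1 control coverage near zero and one.

**Theorem 4.** *Let $p<2n$, $m=\min(n,p)$, and $s=n-|n-p|$. For every distribution and every feature map, with probability at least $1-2^{1-s}$,*

$$
T_m\le1-\frac1{2600}\Big(\frac sn\Big)^2.
$$

In particular, tie-free interpolants can reach coverage arbitrarily close to one only if the model has at least about two parameters per observation. Polynomial features show that this factor, and the rates above, cannot be substantially improved.

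**Proposition 1.** *Let $n\ge2$, let $Z$ be uniform on $[0,1]$, and put $\psi(z)=(1,z,\ldots,z^{p-1})$ and $Y=Z^p$.*

*(i) If $n\le p\le2n$, then $\mathbb ET_n\ge1/2+c\sqrt{(p-n+1)/n}$ for an absolute constant $c>0$.*

*(ii) If $p\le2n$ is even and $s=n-|n-p|$, then $\mathbb E(1-T_{\min(n,p)})\le(s/n)^2$. In particular, $T_n=1$ almost surely when $p=2n$.*

For $p<n$, the rate $(p/n)^2$ is attained by searching for an unusually favorable set of $p$ observations. Quantile regression cannot perform this search, and its ceiling is lower.

**Theorem 5.** *Assume general position and $2\le p<n$, and put $L=\log(en/p)$. Fix any $\tau\in(0,1)$, and let $\widehat\beta_\tau$ be a measurable basic solution of unpenalized quantile regression at level $\tau$. Then*

$$
\mathbb P\Big\{C(\widehat\beta_\tau)\ge1-\frac p{200\,nL}\Big\}\le\min\Big\{\frac45,\ 4\cdot2^{-p/(2L)}\Big\}.
$$

*The same bound holds with $C$ replaced by $1-C$. Consequently,*

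$$
\frac p{1000\,nL}\le\mathbb E\,C(\widehat\beta_\tau)\le1-\frac p{1000\,nL}.
$$

When the features include an intercept, this is sharp up to the factor $L$ for each distribution separately. Indeed, any level $\tau>n/(n+1)$ gives expected miscoverage at most $p/(n+1)$, as we verify in Section A.8. The smallest expected miscoverage available from a fixed nominal level is therefore $p/n$ up to a logarithm, regardless of the distribution.

## 4 Accuracy beyond the threshold

For $p\ge2n$, marginal coverage has no universal ceiling. Accuracy is still limited when the responses are noisy.

**Theorem 6.** *Let $p\ge n$ and $\gamma=n/(p-n+1)$. Suppose that $Y$ given $Z$ has a density bounded by $b$, and fix any measurable function $\mu$. For every $\delta\in(0,1)$ there is $c_\delta>0$, depending only on $\delta$, such that with probability at least $1-\delta$ every interpolant $\beta$ satisfies*

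$$
\mathbb E_*\min\big[b^2\{X^\top\beta-\mu(Z)\}^2,\ \max(1,\gamma)\big]\ge c_\delta\gamma.
$$

Because of the truncation, rare very large errors cannot account for this bound. The order is attained. With standard Gaussian features, independent standard Gaussian responses, and $\mu=0$, the minimum-norm interpolant has expected squared error $n/(p-n-1)$ for $p\ge n+2$.

Take $\mu$ to be the conditional $\tau$-quantile, and suppose that the conditional density is also bounded below on a fixed neighborhood of it. An error $u$ then costs at least a constant multiple of $\min(u^2,|u|)$ in excess pinball risk, and of $\min(|u|,1)$ in conditional coverage. Theorem 6 gives lower bounds of order $\min(\gamma,\sqrt\gamma)$ and $\min(\gamma,1)$ for their averages. An interpolating quantile estimator can thus be conditionally calibrated in the limit only if $p/n\to\infty$.

## 5 Discussion

Near the interpolation threshold, coverage one half follows from independent sampling and linearity of the fit. Neither the loss nor the choice of interpolant can change it. The restriction weakens on both sides of the threshold, and for marginal coverage it ends at $p=2n$. Our results do not cover the Gaussian limit of Anonymous (2026), where $n/p\to0$. Proposition 1 shows that no statement about all distributions and all interpolants can hold there.

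Several questions remain open. We do not know whether the logarithms in Theorems 2, 3, and 5 are necessary, and the constants are conservative. The feature map must be fixed before sampling. Theorem 2 extends to a choice among $M$ fixed maps by replacing $\delta$ with $\delta/M$, but it does not cover features learned without restriction from the same responses. Finally, dimension is counted exactly. A version based on the effective dimension of a kernel would need a different argument.

## References

Anonymous. When interpolation is loss-blind: Quantile regression at the interpolation boundary. Manuscript under review for ICLR 2027, 2026.

Y. Bai, S. Mei, H. Wang, and C. Xiong. Understanding the under-coverage bias in uncertainty estimation. *Advances in Neural Information Processing Systems 34*, 2021.

M. Belkin, D. Hsu, S. Ma, and S. Mandal. Reconciling modern machine-learning practice and the classical bias-variance trade-off. *Proceedings of the National Academy of Sciences*, 116:15849–15854, 2019.

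G. Calafiore and M. C. Campi. Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming*, 102:25–46, 2005.

M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19:1211–1230, 2008.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

J. Duchi. A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220, 2025.

N. Ghosh and M. Belkin. A universal trade-off between the model size, test loss, and training loss of linear predictors. *SIAM Journal on Mathematics of Data Science*, 5, 2023.

I. Gibbs, J. J. Cherian, and E. J. Candès. Correcting the coverage bias of quantile regression. arXiv:2511.00820, 2025.

T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 50:949–986, 2022.

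D. Holzmüller. On the universality of the double descent peak in ridgeless regression. *International Conference on Learning Representations*, 2021.

R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46:33–50, 1978.

B. Leroux. The minimum neighborliness of a random polytope. arXiv preprint, 2023.

P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184, 1970.

J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 50:2157–2178, 2022.

V. Muthukumar, K. Vodrahalli, V. Subramanian, and A. Sahai. Harmless interpolation of noisy data in regression. *IEEE Journal on Selected Areas in Information Theory*, 1:67–83, 2020.

M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, 2015(19):9594–9617, 2015.

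G. C. Shephard. A theorem on cyclic polytopes. *Israel Journal of Mathematics*, 6:368–372, 1968.

U. Wagner and E. Welzl. A continuous analogue of the upper bound theorem. *Discrete & Computational Geometry*, 26:205–219, 2001.

## A Proofs

We use two published theorems.

*Upper bound theorem (McMullen, 1970).* In each dimension, a $p$-dimensional convex polytope with at most $N$ vertices has at most as many faces as the convex hull of $N$ distinct points on the curve $t\mapsto(t,t^2,\ldots,t^p)$.

*Densities of projections (Rudelson & Vershynin, 2015, Theorem 1.1).* If a random vector has independent coordinates with densities at most one, its orthogonal projection onto a fixed $q$-dimensional subspace has density at most $A^q$, for an absolute constant $A$. In particular, the projection lies in a given ball of radius $R$ with probability at most $(A'R/\sqrt q)^q$, for an absolute constant $A'$.

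We also use $\sum_{i\le k}\binom Ni\le(eN/k)^k$ for real $0<k\le N$. Since $(1-v)^{-1}\le4^v$ on $[0,1/2]$, we have

$$
(1-v)^{-\lceil a/v\rceil}\le2\cdot4^a\qquad(0<v\le1/2,\ a>0). \tag{2}
$$

### A.1 Proof of Theorem 1

If $j-1\le p-m$, then $\pi(m,p,j)=1$ and there is nothing to prove. Otherwise $N=m+j\ge p+2$.

**Step 1: a deterministic count.** Let $v_1,\ldots,v_N\in\mathbb R^{p+1}$. Call an $m$-set $I$ *exposed* if $(v_i)_{i\in I}$ is linearly independent and some $u$ satisfies

$$
u^\top v_i=0\quad(i\in I),\qquad u^\top v_i>0\quad(i\notin I).
$$

We claim that at most $\binom Nm\pi(m,p,j)$ sets are exposed.

By linear independence, an exposed set stays exposed under a small perturbation of the vectors. We may therefore assume that any $p+1$ of them are independent. If some set is exposed, a small change of its vector $u$ gives $u_0$ with $u_0^\top v_i>0$ for all $i$. Rescale each vector by a positive factor so that $u_0^\top v_i=1$. Their convex hull is then a $p$-dimensional polytope, and distinct exposed sets span distinct faces of dimension $m-1$.

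By the upper bound theorem, it suffices to count these faces for points $t_1<\cdots<t_N$ on the moment curve. We recall the criterion of Shephard (1968). An $m$-set $I$ spans a face exactly when some polynomial of degree at most $p$ vanishes at its points and is positive at the other $j$ points. Between two consecutive points outside $I$, such a polynomial has an even number of zeros, counted with multiplicity. Each interval containing an odd number of points of $I$ thus requires one extra zero. Conversely, one extra zero in each such interval gives a polynomial of constant sign on the other $j$ points. The condition is therefore that there are at most $p-m$ odd intervals, which proves the claim.

**Step 2: exchangeability.** Fix an $m$-set $I$ of training indices. Let $T_I$ be the supremum of $T(\beta)$ over fits through $I$, with $T_I=0$ if its feature vectors are dependent. Add $j$ new observations, and consider the $N$ vectors $(X_i,Y_i)$ formed by these observations and those in $I$.

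Suppose that the features in $I$ are independent and that $\beta$ fits $I$. With conditional probability at least $T(\beta)^j$, the new residuals all have the same strict sign. Then $u=\pm(-\beta,1)$ exposes $I$. Taking the supremum over $\beta$ and applying Step 1 and exchangeability gives

$$
\mathbb ET_I^{\,j}\le\mathbb P(I\text{ is exposed})\le\pi(m,p,j).
$$

Finally, $T_m^j\le\sum_IT_I^j$. ∎

### A.2 Proof of Theorem 2

An arrangement of the marks corresponds to nonnegative integers $G_0,\ldots,G_j$ with sum $m$, which count the training marks before, between, and after the test marks. There are $\binom{m+j}j$ arrangements.

Fix the parities of $G_0,\ldots,G_{j-1}$, which also fixes that of $G_j$. The integers $\lfloor G_i/2\rfloor$ then have a prescribed sum of at most $m/2$. The fraction of arrangements with these parities is therefore at most

$$
\prod_{i=1}^j\frac{m/2+i}{m+i}\le2^{-j}\prod_{i=1}^j\Big(1+\frac im\Big)\le2^{-j}e^{j(j+1)/(2m)}.
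$$

Sum over the parity of $G_0$ and over the sets of at most $p-m$ odd intervals. For $j\le n$, this gives

$$
\binom nm\pi(m,p,j)\le2^{1-j}e^{j(j+1)/(2m)}\binom n{n-m}\sum_{i\le p-m}\binom ni\le2^{1-j}e^{j(j+1)/(2m)}\Big(\frac{2en}d\Big)^d.
$$

The last step bounds the product of binomial terms by $\sum_{i\le d}\binom{2n}i$.

Let $0<\varepsilon\le1/2$ and $j=\lfloor\varepsilon m\rfloor$, and suppose that $j\ge1$. Since $\log(1+2\varepsilon)\ge4\varepsilon/3$,

$$
\frac{j(j+1)}{2m}-j\log(1+2\varepsilon)\le\frac14-\frac56\varepsilon j\le\frac23-\frac56m\varepsilon^2.
$$

Theorem 1 and Markov's inequality now give

$$
\mathbb P\big(T_m\ge\tfrac12+\varepsilon\big)\le4\Big(\frac{2en}d\Big)^de^{-5m\varepsilon^2/6}.
$$

This inequality is trivial if $j=0$ or $\varepsilon>1/2$. Take $\varepsilon=\Delta$. ∎

### A.3 Proof of Corollary 1

Attach to each observation a sign $H$ with $\mathbb E(H\mid Z,Y)=h(Z,Y)$, independently across observations. Replacing $(X,Y)$ by $(HX,HY)$ preserves $\mathcal I_m$ and multiplies each residual by $H$. For tie-free $\beta$,

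$$
\mathbb P_*(\pm Hr_\beta>0)=\tfrac12\pm\tfrac12\mathbb E_*(h\operatorname{sign}r_\beta).
$$

Theorem 2 for the signed observations proves (1). Part (i) is the case $h=\mathbf 1_A$.

For (ii), let $W$ be the conditional distribution function of $Y$ given $Z$, evaluated at $Y$. Given $Z$, it is uniform, and $\operatorname{sign}r_\beta=\operatorname{sign}(W-U)$ almost surely. For $h=\operatorname{sign}(W-1/2)$,

$$
\mathbb E_*(h\operatorname{sign}r_\beta\mid Z)=1-2\big|U-\tfrac12\big|=2\min(U,1-U).
$$

For (iii), write $f=X^\top\beta$, $w(z,y)=\mathbb P(Y=y\mid Z=z)$, and $\mu(z)=\mathbb E(Y\mid Z=z)$. A tie-free fit has $\mathbb P_*(|f|=1)=0$. Applying (1) to $h=\nu y/w$ and to $h=\nu\mu/w$ gives, respectively,

$$
\mathbb P_*(|f|<1)\le\Delta/\nu,\qquad\big|\mathbb E_*\{\mu(Z)\operatorname{sign}(f)\mathbf 1(|f|>1)\}\big|\le\Delta/\nu.
$$

Hence $|\mathbb E_*(Y\operatorname{sign}f)|\le2\Delta/\nu$. The classification error equals $\{1-\mathbb E_*(Y\operatorname{sign}f)\}/2$. ∎

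### A.4 A counting lemma for dual variables

Consider independent, identically distributed triples $(X_i,Y_i,\ell_i)$, where each $\ell_i$ is a convex loss minimized at zero. We allow the *interpolation loss*, which is zero at zero and infinite elsewhere.

Fix $c\in\mathbb R^p$. Call $(\beta,g)$ *$c$-balanced* for a sample if

$$
g_i\in\partial\ell_i(Y_i-X_i^\top\beta)\ \text{ for all }i,\qquad\sum_ig_iX_i=c.
$$

Put $B(\beta)=\mathbb P_*(r_\beta<0)$.

**Lemma 1.** *Let $(\beta,g)$ be a measurable $c$-balanced pair, and let $I$ be a fixed set of $t\ge1$ sample indices. For every $j\ge1$,*

$$
\mathbb E\big\{\mathbf 1(g_i>0\text{ for all }i\in I)\,B(\beta)^j\big\}\le\binom{t+j}t^{-1}. \tag{3}
$$

*For $0<v\le1/2$,*

$$
\mathbb P\{g_i>0\text{ for all }i\in I,\ B(\beta)\ge1-v\}\le2(4v)^t. \tag{4}
$$

*Proof.* Form a pool from $I$ and $j$ new observations. Call a $t$-subset $J$ of the pool *admissible* if the sample with $J$ in place of $I$ has a $c$-balanced pair whose dual variables are positive on $J$ and whose residuals are negative on the rest of the pool.

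Suppose that distinct sets $J$ and $J'$ are admissible, with pairs $(\beta,g)$ and $(\beta',g')$. Extend the dual vectors by zero, and let $r$ and $r'$ be the residual vectors at all observations. Then

$$
\sum_i(g_i-g_i')(r_i-r_i')=(c-c)^\top(\beta'-\beta)=0.
$$

An index in both samples contributes a nonnegative term, because subgradients are monotone. An index in neither contributes zero. For $i\in J\setminus J'$, we have $g_i>0=g_i'$ and $r_i\ge0>r_i'$, so the term is positive. The same holds on $J'\setminus J$, which is a contradiction.

Thus at most one set is admissible. By exchangeability, $I$ is admissible with probability at most $\binom{t+j}t^{-1}$, which proves (3). For (4), take $j=\lceil t/v\rceil$ and use (2) together with $\binom{t+j}t\ge v^{-t}$. ∎

### A.5 Proof of Theorem 3

Attach signs as in Section A.3, and give each signed observation the loss $r\mapsto\ell(Hr)$. This preserves the minimizer and general position. We work with the signed observations and bound $B(\widehat\beta)$ from above. Replacing $h$ by $-h$ gives the opposite bound.

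Let $0<\eta\le1/10$ satisfy $d\le\eta n$ and $t=\lfloor\eta p/2\rfloor\ge1$, and put $\kappa=2\sqrt t\,(1+\eta)^{-t}$. We use $\binom{2t}t\ge4^t/(2\sqrt t)$.

**Step 1: coordinates in a random basis.** Fix $c$ and write $c=\sum_{i\le p}\lambda_iX_i$. For this step only, give these features and the test point independent standard Gaussian responses. Their interpolant $\beta$, together with $\lambda$, is $c$-balanced for the interpolation loss.

Given the features, $\beta$ has a symmetric distribution, and $B(\beta)+B(-\beta)=1$. Jensen's inequality bounds the conditional mean of $B(\beta)^t$ below by $2^{-t}$. By (3), any $t$ specified coordinates of $\lambda$ are therefore all positive with probability at most $2\sqrt t\,2^{-t}$.

Let $J$ be the number of positive coordinates. Then $\mathbb E\binom Jt\le2\sqrt t\,2^{-t}\binom pt$. If $J\ge(1/2+\eta)p$, then

$$
\binom Jt\Big/\binom pt\ge\Big(\frac{J-t}p\Big)^t\ge\Big(\frac{1+\eta}2\Big)^t.
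$$

Hence $\mathbb P\{J\ge(1/2+\eta)p\}\le\kappa$.

**Step 2: many dual variables are positive.** Optimality gives a $0$-balanced pair $(\widehat\beta,g)$. Some residual is nonzero almost surely, so $g\ne0$. Let $K$ be the number of positive entries of $g$.

Among the nonzero relations $\sum_ig_i'X_i=0$ with $g_i'g_i>0$ on their support, choose one of minimal support. By general position, its support has at least $p+1$ elements. It has no more, because otherwise we could move along a second relation on that support until the first coefficient vanished.

If $K<(1/2-\eta)p$, then $g'$ has a negative entry $g_k'$ and more than $(1/2+\eta)p$ other negative entries. The expansion

$$
-X_k=\sum_{i\ne k}(g_i'/g_k')X_i
$$

then has more than $(1/2+\eta)p$ positive coordinates. There are $d\binom nd$ choices of a basis and an index $k$ outside it. Step 1, applied conditionally on $X_k$, gives

$$
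\mathbb P\{K<(1/2-\eta)p\}\le d\binom nd\kappa.
$$

**Step 3: from dual variables to coverage.** Summing (3) over $I$ gives

$$
\mathbb E\Big\{\binom KtB(\widehat\beta)^t\Big\}\le2\sqrt t\,4^{-t}\binom nt.
$$

If $K\ge(1/2-\eta)p$, then $(K-t)/n\ge(1-4\eta)/2$. If also $B(\widehat\beta)\ge1/2+5\eta$, then

$$
\binom KtB(\widehat\beta)^t\Big/\binom nt\ge\Big\{\frac{(1-4\eta)(1+10\eta)}4\Big\}^t\ge\Big(\frac{1+\eta}4\Big)^t.
$$

These two events therefore occur together with probability at most $\kappa$. Combining this with Step 2,

$$
\mathbb P\{B(\widehat\beta)\ge1/2+5\eta\}\le\Big\{1+d\binom nd\Big\}\kappa.
$$

Take $\eta$ to be a sufficiently large absolute multiple of $[\{d\log(en/d)+\log(1/\delta)\}/n]^{1/2}$. If $\eta>1/10$, the theorem is trivial for a suitable $A_0$. Otherwise the conditions on $d$ and $t$ hold, and the last bound is at most $\delta/2$, because $\log n\le d\log(en/d)$. ∎

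### A.6 Proof of Theorem 4

Here $s=2m-p$. Put $a=\lceil s/2\rceil$. In an arrangement of the marks, consider the $m+1$ gaps before, between, and after the training marks. Let $E$ be the number of gaps that contain no test mark.

At least $m-2E$ training marks have a test mark immediately on each side, and each of them forms an odd interval. Having at most $p-m$ odd intervals thus forces $E\ge a$. Any $a$ specified gaps are all empty with probability

$$
\prod_{i=0}^{a-1}\frac{m-i}{m+j-i}\le\Big(\frac mj\Big)^a.
$$

It follows that

$$
\pi(m,p,j)\le\binom{m+1}a\Big(\frac mj\Big)^a\le\Big(\frac{2em^2}{aj}\Big)^a.
$$

Also $\binom nm\le(en/m)^{2a}$, because either $m=n$ or $m=s\le2a$. Take $v=s^2/(2600n^2)$ and $j=\lceil a/v\rceil$. Theorem 1 and (2) give

$$
\mathbb P(T_m\ge1-v)\le2\Big(\frac{8e^3n^2v}{a^2}\Big)^a\le2\Big(\frac{32e^3}{2600}\Big)^a\le2\cdot4^{-a}\le2^{1-s}.\qquad∎
$$

### A.7 Proof of Proposition 1

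The residual functions are exactly the monic polynomials of degree $p$. The $n+1$ sample spacings are distributed as $E_i/\sum_lE_l$, for independent standard exponential variables $E_i$. These ratios are independent of the sum.

(i) Put $k=p-n$, and divide the spacings into $k+1$ consecutive blocks, each containing at least $(n+1)/\{2(k+1)\}$ spacings. A polynomial with one root at every sample point has alternating signs on the spacings. Doubling the root between two blocks reverses their relative sign. We can thus choose the signs of all blocks, up to one common sign, and place any unused roots at $-1$.

Consequently, $2T_n-1$ is at least the sum over blocks of the absolute alternating sums of their spacings. By symmetrization and Khintchine's inequality, an alternating sum of $l$ independent exponential variables has expected absolute value at least a constant multiple of $\sqrt l$. Summing over the blocks and dividing by $n+1$ proves (i).

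(ii) Put $a=s/2$ and $q=\lfloor n/2\rfloor$. Form $q$ disjoint pairs of consecutive order statistics, and select the $a$ pairs with the shortest gaps. Give the residual simple roots at these $s$ points. If $p>n$, give it double roots at all the other sample points. In both cases the degree is $p$, the fit belongs to $\mathcal I_{\min(n,p)}$, and the residual is negative only in the selected gaps.

The expected sum of the $a$ smallest of $q$ standard exponential variables is $\sum_{l=0}^{a-1}(a-l)/(q-l)\le a^2/q$. The expected total length of the selected gaps is therefore at most $a^2/\{q(n+1)\}\le(s/n)^2$. ∎

### A.8 Proof of Theorem 5

Write $\beta=\widehat\beta_\tau$. By general position, exactly $p$ training residuals vanish, and $C(\beta)=B(\beta)$. Call the set of vanishing residuals $S$. Optimality gives a $0$-balanced pair $(\beta,g)$ with $g_i\in\{\tau,\tau-1\}$ outside $S$. Thus

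$$
\sum_{i\in S}(-g_i)X_i=c,\qquad c=\sum_{i\notin S}g_iX_i. \tag{5}
$$

Almost surely no $g_i$ is zero. To see this, fix $S$ and the values of $g$ outside it. Since $2\le p<n$, general position gives $c\ne0$ almost surely. The vector $c$ is independent of the features in $S$, so it lies in the span of $p-1$ of them with probability zero. There are only finitely many such choices.

Let $K$ be the number of positive entries of $g$, and put

$$
K_0=\frac p{4L},\qquad t=\lfloor K_0\rfloor+1,\qquad v=\frac p{200\,nL}.
$$

**Case 1: $K>K_0$.** By (4) and a union bound over $t$-sets,

$$
\mathbb P\{K>K_0,\ C(\beta)\ge1-v\}\le2\Big(\frac{4env}t\Big)^t\le2\cdot4^{-t}.
$$

**Case 2: $K\le K_0$.** Specify the set of positive entries and which of them lie in $S$. The number of choices is at most

$$
\sum_{i\le K_0}2^i\binom ni\le\Big(\frac{2en}{K_0}\Big)^{K_0}=e^{K_0\{L+\log(8L)\}}\le e^p.
$$

Each choice determines the number $q\ge3p/4$ of negative entries in $S$. Specify also their index set $I$. These choices determine $S$ and all the coefficients of $c$ in (5).

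With these sets fixed, condition on the observations outside $S$, so that $c$ is fixed. Apply Lemma 1 to the sample $S$ with the interpolation loss. Its balanced pair consists of the interpolant and the coordinates of $c$ in the basis $(X_i)_{i\in S}$. On the event under consideration, (5) shows that these coordinates are positive on $I$. By (4), the event has probability at most $2(4v)^q$.

Summing over $I$ gives at most $2(4env/q)^q$, and $4env/q\le e^{-2.6}$. Hence

$$
\mathbb P\{K\le K_0,\ C(\beta)\ge1-v\}\le2e^pe^{-1.95p}=2e^{-0.95p}.
$$

The two bounds sum to at most $4/5$, since $t\ge1$ and $p\ge2$. They also sum to at most $4\cdot2^{-p/(2L)}$. Replacing $(Y,\tau)$ by $(-Y,1-\tau)$ treats the other tail, and the expectation bounds follow. ∎

For the upper bound stated after the theorem, suppose that there is an intercept and that $\tau>n/(n+1)$. Fit all $n+1$ observations, including the test point. The dual variables sum to zero, so none equals $\tau$, and no residual is positive.

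If an observation lies strictly above a fit that omits it, its dual variable in the full fit is nonnegative (Gibbs et al., 2025, Proposition 3.1). It must then be one of the at most $p$ interpolated observations. By exchangeability, this has probability at most $p/(n+1)$.

### A.9 Proof of Theorem 6

Rescale so that $b=1$, and write $e_\beta=\psi^\top\beta-\mu$.

**Step 1: a bound of order $n/p$.** Put

$$
q=\Big\lceil\frac{4(p+1)}n\Big\rceil\le\frac{9p}n,\qquad N=qn,\qquad t=\frac12\Big(\frac\delta{16}\Big)^4,\qquad\lambda=\frac{\delta t^2}{4q}.
$$

Call a sample *successful* if it has an interpolant with $\mathbb E_*\min(1,e_\beta^2)\le\lambda$. Suppose that success has probability greater than $\delta$.

Draw $q$ independent samples, and condition on the event that all are successful. The samples remain independent, and each has density at most $1/\delta$ relative to its original distribution. Choose a successful interpolant from each sample, with errors $e_1,\ldots,e_q$. Take independent uniform signs $\sigma_l$, and put $u=\sum_l\sigma_le_l$. The function $u$ belongs to the space $\mathcal U$ spanned by $\mu$ and the features, whose dimension is at most $N/4$.

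For an observation $i$ in sample $l$, let $\zeta_i=\sigma_l\{Y_i-\mu(Z_i)\}$. Interpolation gives

$$
u(Z_i)-\zeta_i=\sum_{l'\ne l}\sigma_{l'}e_{l'}(Z_i).
$$

Averaging first over the signs shows that the conditional mean of $\min[1,\{u(Z_i)-\zeta_i\}^2]$ is at most $q\lambda/\delta=t^2/4$. By two applications of Markov's inequality, the following event has conditional probability at least $1/2$:

$$
\text{some }u\in\mathcal U\text{ satisfies }|u(Z_i)-\zeta_i|\le t\text{ on a set }G\text{ of at least }N/2\text{ indices}. \tag{6}
$$

Its unconditional probability is thus at least $\delta^q/2$.

We now bound that probability from above, conditioning only on the covariates and signs. The $\zeta_i$ are then independent, with densities at most one. If (6) holds, the feasible vectors $(u(Z_i))_{i\in G}$ form a nonempty polytope. One of its vertices is determined by equations $u(Z_i)=\zeta_i\pm t$ on a set $J\subset G$ of size at most $N/4$.

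Given $G$, $J$, the signs in these equations, and $(\zeta_i)_{i\in J}$, each remaining $\zeta_i$ in $G$ must lie in a specified interval of length $2t$. There are at most $4^N$ choices of the sets and signs. The probability of (6) is therefore at most

$$
4^N(2t)^{N/4}=(\delta/4)^N<\delta^q/2,
$$

a contradiction.

With probability at least $1-\delta$, every interpolant thus has $\mathbb E_*\min(1,e_\beta^2)>\delta t^2n/(36p)$. Since $n/p\ge\gamma/(1+\gamma)$, this proves the theorem whenever $\gamma$ is bounded by a constant depending on $\delta$.

**Step 2: large $\gamma$.** Put

$$
M=8(p-n+1)\lceil\log_2(4/\delta)\rceil,\qquad\theta=\frac{32M}{\delta n}.
$$

Then $\theta\gamma$ depends only on $\delta$, so by Step 1 we may assume that $\theta\le1/2$. Redefine $t=2^{-16}/(A'\sqrt{8\theta})$. Let $\Sigma$ be the event that some interpolant has $\mathbb P_*(|e_\beta|\le t)\ge1/2$. We show that $\mathbb P(\Sigma)\le\delta$.

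Add $M$ new covariates. Let $\mathcal N\subset\mathbb R^{n+M}$ be the space of linear relations among all the feature vectors, and let $\Pi$ be its orthogonal projector. Write $Q$ for the sum of the diagonal entries of $\Pi$ at the new indices. Exchangeability gives

$$
\mathbb E\{Q\,\mathbf 1(\dim\mathcal N\le M)\}\le M^2/n.
$$

On $\Sigma$, the training features have rank $n$ almost surely, because the responses have a joint conditional density. Hence $\dim\mathcal N\le M$. Also, given a sample in $\Sigma$, at least $M/2$ new errors are at most $t$ in absolute value with probability at least $1/2$. It follows that, with probability at least $\mathbb P(\Sigma)/2-\delta/4$,

$$
Q\le\frac{4M^2}{\delta n},\quad\text{and some interpolant has }|e_\beta|\le t\text{ on a set }G\text{ of }M/2\text{ new indices}. \tag{7}
$$

Fix covariates satisfying the bound on $Q$, and fix $G$. The relations supported on the training indices and $G$ form a space of dimension at least $n+M/2-p\ge M/4$. Write its elements as $(w,w_G)$. On this space, the quadratic form $\|w_G\|^2$ has trace at most $Q$, so at least $M/8$ of its eigenvalues are at most $8Q/M\le\theta$. There is therefore a subspace of dimension $M/8$ on which

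$$
\|w_G\|^2\le2\theta\|w\|^2.
$$

Its image $F$ under $(w,w_G)\mapsto w$ has the same dimension.

Let $y$ be the vector of training responses. If (7) holds with this set $G$, every relation in the subspace satisfies

$$
\Big|w^\top y+\sum_{i\in G}w_{G,i}\,\mu(Z_i)\Big|=\Big|\sum_{i\in G}w_{G,i}\,e_\beta(Z_i)\Big|\le t\sqrt{\theta M}\,\|w\|.
$$

The projection of $y$ onto $F$ thus lies in a ball of radius $t\sqrt{\theta M}$ whose center is determined by the covariates and $G$. By the bound on densities of projections, this has probability at most $(A't\sqrt{8\theta})^{M/8}=4^{-M}$.

Summing over $G$ bounds the probability of (7) by $2^{-M}\le\delta/4$, and so $\mathbb P(\Sigma)\le\delta$. Outside $\Sigma$, every interpolant satisfies

$$
\mathbb E_*\min(e_\beta^2,\gamma)\ge\tfrac12\min(t^2,\gamma)\ge c_\delta\gamma.\qquad∎
$$
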